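\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{0.5em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Rw}{\hat{\mathbf{R}}_w}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
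\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Algebraic Diversity: Lower Bounds on Averaging Depth\\for Every Choice of Group Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group-averaged estimator of algebraic diversity is prescribed to use all $M$ elements of a group of order $M$. We ask how far this averaging depth can be reduced when the elements and their weights may be designed freely, but must serve every signal with $K$ spectral components. For an Abelian group this is the problem of selecting rows of the character table that form a restricted isometry.

We prove an \emph{Abelian Depth Theorem}: every design for every Abelian group needs $\Omega(K\log M)$ elements, for all $K$ from a constant up to $M^{1-o(1)}$. For the discrete Fourier transform, no design can therefore beat the rate conjectured for random rows. We then prove a \emph{Dyadic Depth Theorem}: for the group $\Z_2^m$ and $K=M^\theta$, $0<\theta<1$, every design needs $\Omega(K\log M\log\log M)$ elements. Thus no selection of Walsh--Hadamard rows attains the Gaussian rate $K\log(M/K)$ at any polynomial sparsity. To our knowledge, bounds above the Gaussian rate had been proved only for randomly drawn rows.

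For non-Abelian groups, we give a transitive example in which $\Omega(M\log M)$ elements are needed merely to preserve rank. In a second example, relative accuracy $\eps$ needs $\Omega(\min\{M/\eps^2,M^4\})$ elements. An upper bound valid for all finite groups shows that each result is optimal up to logarithmic factors, and that the worst-case depth of exact averaging is $\Theta(M^4)$.
\end{abstract}

\medskip\noindent\textbf{Index Terms}: Algebraic diversity, averaging depth, group-averaged estimator, restricted isometry, partial Fourier matrix, Walsh--Hadamard transform, subspace-evasive sets, Pauli channels.

\section{Introduction}

\noindent\textbf{H}ow much of a group does a group-averaged estimator have to visit? Thornton~\cite{thornton} estimates a covariance from one observation $\bx\in\mathbb{C}^M$ by averaging $\bx\bx^H$ over the action of a finite group $G$. His permutation-averaged spectral estimator (PASE) stops the average after $n$ elements. He concludes that the right depth is $n=|G|=M$, and treats the choice of elements as a secondary matter for systems that must stop earlier.

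If the signal occupies only $K$ spectral components, stopping earlier is possible. For an Abelian group, the truncated average tracks the full one on all such signals exactly when the chosen rows of the character table have the restricted isometry property (RIP). Compressed sensing then shows that $K$ times a polylogarithmic number of random elements is enough. The remaining question is how much further a careful designer could go.

Consider three designers. The first may use any matrix. She needs order $K\log(M/K)$ rows, and a Gaussian matrix achieves this~\cite{fr}. The second must use group elements and draws them at random. He can need more, because a random sample leaves some coset of a large subgroup empty~\cite{blm,bllmr}. The third must also use group elements, but chooses and weights them with unlimited computation. An argument about unlucky samples says nothing about her, and one might expect her to match the first designer.

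We show that she cannot. The obstruction is crowding: every set of group elements contains a large cluster on which many characters nearly agree, and a signal built from those characters is overestimated. In an arbitrary Abelian group the cluster is a union of parallel cubes. In $\Z_2^m$ we can collapse such a cluster to a point, find another in the quotient group, and repeat. Order $\log\log M$ rounds are available, and each contributes as many points as the first.

\subsection{Contributions}

There are two consequences for measurement design.

\begin{enumerate}
\item \textbf{Designed rows do not reach the Gaussian rate} (Corollary~\ref{cor:cs}). For the discrete Fourier transform (DFT) of any large length, the loss reaches a factor $(\log M)^{1-o(1)}$ at large sparsity. For the Walsh--Hadamard transform, it is unbounded at every polynomial sparsity.

\item \textbf{Pauli channels of linear size do not randomize} (Corollary~\ref{cor:pauli}). In dimension $d$, any mixture of fewer than $(d\log d)/20$ Pauli operators sends some pure state to a singular state.
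\end{enumerate}

\noindent The underlying theorems are as follows.

\begin{enumerate}
\setcounter{enumi}{2}
\item \textbf{Abelian Depth Theorem} (Theorem~\ref{thm:abelian}). Every Abelian group of order $M$ requires depth $\Omega(K\log M)$, unless $K$ is very close to $M$.

\item \textbf{Dyadic Depth Theorem} (Theorem~\ref{thm:dyadic}). The group $\Z_2^m$ requires depth $\Omega(K\log M\log\log M)$ when $K=M^\theta$.

\item \textbf{Non-Abelian Bounds} (Theorems~\ref{thm:rank} and~\ref{thm:accuracy}). Transitive groups of degree $M$ can require depth $\Omega(M\log M)$ for full rank and $\Omega(\min\{M/\eps^2,M^4\})$ for accuracy $\eps$.

\item \textbf{Achievable Depth} (Theorem~\ref{thm:upper}). At fixed accuracy, depth $O(K\log^2M)$ suffices for every finite group. This supporting result adapts a known method.
\end{enumerate}

\subsection{Notation}

We write $(\cdot)^H$ for the conjugate transpose and $\preceq$ for the positive semidefinite order. The symbol $\log$ is the base-two logarithm, and $c,C,C_1,\ldots$ are positive absolute constants. Abelian groups are written additively. A \emph{flat} is a coset of a subspace of a vector space over $\F_2$.

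\subsection{Organization}

Section~\ref{sec:framework} sets up the problem and proves two lemmas. Sections~\ref{sec:abelian} and~\ref{sec:dyadic} prove the two depth theorems. Section~\ref{sec:nonabelian} treats non-Abelian groups, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:app} gives the applications, and Section~\ref{sec:discussion} lists the remaining gaps.

\subsection{Related Work}

\textbf{Randomly sampled transforms.} After work of Rudelson and Vershynin~\cite{rv} and Haviv and Regev~\cite{hr}, Burstein, Iosevich, and Krause~\cite{bik} showed that $O(K\log(2K)\log(2M/K))$ random Fourier or Hadamard rows give the RIP at fixed distortion. For the DFT, $O(K\log M)$ rows are conjectured to suffice; see~\cite{rv,bllmr}. Bandeira, Lewis, and Mixon~\cite{blm} used subgroups to prove that random DFT rows can require $\Omega(K\log M)$. B{\l}asiok et al.~\cite{bllmr} proved $\Omega(K\log K\log(M/K))$ for random Hadamard rows. Both lower bounds depend on the randomness of the sample. Ours hold for every sample and every weighting.

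\textbf{Cubes and evasive sets.} Szemer\'edi's cube lemma~\cite{szemeredi} finds a large affine cube in any dense set. Following an idea of Bourgain, it has been used to limit the equivalence of the $L_1$ and $L_2$ norms on large sets of Walsh functions~\cite{gmpt}. Ben-Aroya and Shinkar~\cite{bs} and Sudakov and Tomon~\cite{st} used related sumset configurations to find flats that contain many points of a given set. Lemma~\ref{lem:cubes} is a version of these arguments. In our setting one application yields $\Theta(\log M)$ points. The iteration through quotients in Section~\ref{sec:dyadic} is what goes further.

\textbf{Pauli operators.} Aubrun~\cite{aubrun} showed that $O(d\log^6d)$ random Pauli operators form an almost randomizing channel, and that random sampling from a Weyl basis needs $\Omega(d\log d)$ terms. Gross~\cite{gross} showed that any fixed set of Pauli observables separating pure states has $\Omega(d\log d)$ members. His argument produces a matrix of rank two orthogonal to a smaller set. It would give a depth bound of the same order for a representation with a repeated component. Lemma~\ref{lem:pauli} produces rank one, which is what channels and multiplicity-free representations require.

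\textbf{Sparse group averaging.} Logarithmically many random elements approximate the projection onto invariants in Hilbert-space operator norm~\cite{ar,twj}. Applied to $\bx\bx^H$, this gives an additive Frobenius error, which does not preserve rank or small eigenvalues. We ask for relative error in every direction.

\section{Mathematical Framework}\label{sec:framework}

\subsection{Schedules and Faithful Estimators}

Let $G$ be a finite group with a unitary representation $\rho$ on $\mathbb{C}^M$.

\begin{definition}[Schedule]
A \emph{schedule} is a probability distribution $w$ on $G$. Its \emph{depth} $n$ is the size of its support, and its estimator is
\[
\Rw(\bx)=\sum_{g\in G}w_g\,\rho(g)\bx\bx^H\rho(g)^H .
\]
\end{definition}

The uniform distribution on $G$ gives the group-averaged estimator $\bF_G(\bx)$ of~\cite{thornton}. Equal weights on $n$ elements give PASE.

\begin{definition}[Faithful Schedule]
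Let $1\le K\le M$ be an integer and $0\le\eps<1$. A schedule is \emph{$(K,\eps)$-faithful} if
\[
(1-\eps)\bF_G(\bx)\preceq\Rw(\bx)\preceq(1+\eps)\bF_G(\bx)
\]
for every $\bx$ with $\rank\bF_G(\bx)\le K$.
\end{definition}

\begin{remark}
A faithful schedule preserves the signal subspace and changes each eigenvalue by a factor between $1-\eps$ and $1+\eps$. For a signal $\mathbf{s}$ in white noise of variance $\sigma^2$, the estimator has mean $\Rw(\mathbf{s})+\sigma^2\bI$, so the rank restriction concerns the signal alone.
\end{remark}

\subsection{Abelian Groups and Restricted Isometry}

From here through Section~\ref{sec:dyadic}, $G$ is Abelian of order $M$ and acts on $\mathbb{C}^G$ by translation.

\begin{proposition}[Faithfulness--RIP Equivalence]\label{prop:rip}
Let $\boldsymbol{\Phi}_w$ have entries $\sqrt{w_g}\,\chi(g)$, with rows indexed by the support of $w$ and columns by the characters of $G$. Then $w$ is $(K,\eps)$-faithful if and only if
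\begin{equation}\label{eq:rip}
(1-\eps)\|\mathbf{z}\|^2\le\|\boldsymbol{\Phi}_w\mathbf{z}\|^2\le(1+\eps)\|\mathbf{z}\|^2
\end{equation}
for all $\mathbf{z}$ with at most $K$ nonzero entries.
\end{proposition}

\begin{proof}
In the Fourier basis, $\rho(g)$ is diagonal with entries $\chi(g)$, and $\bF_G(\bx)$ is diagonal with entries $|x_\chi|^2$. Put $z_\chi=\bar y_\chi x_\chi$. Then $\by^H\bF_G(\bx)\by=\|\mathbf{z}\|^2$ and $\by^H\Rw(\bx)\by=\|\boldsymbol{\Phi}_w\mathbf{z}\|^2$. As $\by$ and the admissible $\bx$ vary, $\mathbf{z}$ ranges over all vectors with at most $K$ nonzero entries.
\end{proof}

For a schedule of depth $n$, define the set of \emph{heavy} elements
\[
\cH=\{g: w_g\ge 1/(2n)\}.
\]
The other elements have total weight at most $1/2$, so $w(\cH)\ge1/2$.

\begin{lemma}[Crowding]\label{lem:crowd}
Let $w$ be $(K,\eps)$-faithful with depth $n$.
\begin{enumerate}
\item[(i)] For any set $\Lambda$ of $K$ characters and any numbers $c_g$ indexed by the support of $w$,
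\[
\sum_{\chi\in\Lambda}\Big|\sum_g c_g\chi(g)\Big|^2\le2\sum_g\frac{|c_g|^2}{w_g}.
\]
\item[(ii)] If a subgroup has index at least $K$, then $\cH$ meets at least $K/4$ of its cosets.
\item[(iii)] If $T\subseteq\cH$ and $|\sum_{g\in T}\chi(g)|\ge\gamma|T|>0$ for at least $K$ characters, then $n\ge\gamma^2K|T|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i).} By~\eqref{eq:rip}, the columns of $\boldsymbol{\Phi}_w$ indexed by $\Lambda$ form a matrix of norm at most $\sqrt2$. Apply its transpose to the vector $(c_g/\sqrt{w_g})$.

\textit{Part (ii).} At least $K$ characters are trivial on the subgroup, hence constant on each coset $F$. Taking $c_g=w_g$ on $F$ and zero elsewhere gives $Kw(F)^2\le2w(F)$. So $w(F)\le2/K$, while $w(\cH)\ge1/2$.

\textit{Part (iii).} Take $c_g$ to be the indicator of $T$. Then $K\gamma^2|T|^2\le4n|T|$.
\end{proof}

\subsection{Parallel Cubes}

\begin{lemma}[Parallel Cubes]\label{lem:cubes}
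Let $A$ be a finite Abelian group, $\sigma>0$, and $B\subseteq A$ with $|B|\ge2^{1-\sigma}|A|$. Suppose the integers $b\ge0$ and $j\ge1$ satisfy
\begin{equation}\label{eq:cubes}
j\,3^b\,2^{\sigma2^b}\le|A|.
\end{equation}
Then there are $v_1,\ldots,v_b,a_1,\ldots,a_j\in A$ for which the $j2^b$ elements
\[
a_l+\sum_{i\in I}v_i,\qquad 1\le l\le j,\quad I\subseteq\{1,\ldots,b\},
\]
are distinct and lie in $B$.
\end{lemma}

\begin{proof}
We choose the $v_i$ in turn. Let $Q_i$ be the set of subset sums of $v_1,\ldots,v_i$, and let $B_i=\{a:a+Q_i\subseteq B\}$. We maintain
\[
|Q_i|=2^i,\qquad |B_i|\ge2^{1-\sigma2^i}|A|,
\]
which hold for $i=0$. For $i\le b$ they imply $|B_i|\ge2j3^b$, by~\eqref{eq:cubes}. Also $|Q_i-Q_i|\le3^i$.

Let $i<b$. The sum of $|B_i\cap(B_i-v)|$ over $v\in A$ is $|B_i|^2$. The terms with $v\in Q_i-Q_i$ contribute at most $3^i|B_i|\le|B_i|^2/2$. Hence some $v_{i+1}\notin Q_i-Q_i$ satisfies
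\[
|B_i\cap(B_i-v_{i+1})|\ge\frac{|B_i|^2}{2|A|}\ge2^{1-\sigma2^{i+1}}|A|.
\]
This intersection is $B_{i+1}$. The sets $Q_i$ and $Q_i+v_{i+1}$ are disjoint, so both conditions persist.

Finally choose $a_1,\ldots,a_j\in B_b$ greedily, with pairwise differences outside $Q_b-Q_b$. Each choice excludes at most $3^b$ points, so $j$ choices are possible.
\end{proof}

\section{The Abelian Depth Theorem}\label{sec:abelian}

A cyclic group of prime order has no nontrivial proper subgroups. A union of parallel cubes serves in their place, because it has many points but few generators.

\begin{theorem}[Abelian Depth Theorem]\label{thm:abelian}
There is an absolute constant $M_0$ with the following property. Let $G$ be any Abelian group of order $M\ge M_0$, and let
\begin{equation}\label{eq:range}
17\le K\le\frac{M}{(\log M)^{2\log\log\log M}}.
\end{equation}
For every $\eps<1$, every $(K,\eps)$-faithful schedule has depth
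\[
n\ge\frac{K\log M}{700}.
\]
\end{theorem}

\begin{proof}
Put $m=\log M$, $t=\log(M/K)$, and $j=\lfloor t/6\rfloor$. By~\eqref{eq:range}, $t\ge2\log m\log\log m$. We take $M_0$ large enough that $t\ge42$, and then $j\ge t/7$.

\textit{Many characters align on few generators.} Let $b\le\log m$, and let $v_1,\ldots,v_b,a_1,\ldots,a_j\in G$ be arbitrary. We claim that at least $K$ characters satisfy
\begin{equation}\label{eq:bohr}
|\arg\chi(v_i)|\le b^{-1/2},\qquad|\arg\chi(a_l)|\le\pi/3
\end{equation}
for all $i$ and $l$. The first condition is absent if $b=0$.

Divide the unit circle into $\lceil2\pi\sqrt b\rceil\le8\sqrt b$ equal arcs for each $v_i$, and into six equal arcs for each $a_l$. Classify the characters by the arcs containing their values. For large $M$, the number of classes is at most
\[
(8\sqrt{\log m})^{\log m}\,6^j\le2^{t/2}\cdot2^{t/2}=M/K.
\]
Some class therefore has at least $K$ members. Dividing them by one fixed member proves the claim.

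\textit{The heavy set contains a large cluster.} We next find a set $T\subseteq\cH$ of the form in Lemma~\ref{lem:cubes}, with $b\le\log m$ and $|T|=j2^b\ge m/32$.

Suppose first that $t+3\le m/2$. Put $\sigma=t+3$, and let $b$ be the largest integer with $\sigma2^b\le m/2$. Lemma~\ref{lem:crowd}(ii), applied to the trivial subgroup, gives $|\cH|\ge K/4=2^{1-\sigma}M$. Condition~\eqref{eq:cubes} holds because $j3^b\le m^3\le2^{m/2}$. Lemma~\ref{lem:cubes} supplies $T$, and
\[
|T|\ge\frac t7\cdot\frac{m}{4(t+3)}\ge\frac m{32}.
\]

Suppose instead that $t+3>m/2$. Then $j\ge m/32$. We take $b=0$, and need only show that $|\cH|\ge j$. If not, we may list all of $\cH$ among the $a_l$. By~\eqref{eq:bohr}, $K$ characters then have real part at least $1/2$ throughout $\cH$. Lemma~\ref{lem:crowd}(i), with $c_g=w_g$ on $\cH$ and zero elsewhere, gives $Kw(\cH)^2/4\le2w(\cH)$. This forces $K\le16$, a contradiction.

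\textit{The cluster forces the depth.} For each character satisfying~\eqref{eq:bohr},
\[
\Big|\sum_{g\in T}\chi(g)\Big|=\Big|\sum_{l=1}^j\chi(a_l)\Big|\prod_{i=1}^b|1+\chi(v_i)|.
\]
The first factor is at least $j/2$. Each factor of the product is at least $2(1-1/(8b))$, so the product is at least $\frac78\,2^b$. Lemma~\ref{lem:crowd}(iii) with $\gamma=7/16$ now gives
\[
n\ge\frac{49}{1024}\cdot\frac{Km}{32}\ge\frac{Km}{700}.\qedhere
\]
\end{proof}

\begin{remark}[Sharpness]
At the upper end of~\eqref{eq:range}, $\log(M/K)$ has order $\log\log M\cdot\log\log\log M$. There the theorem is within that factor of the upper bound in~\cite{bik}, and it exceeds the Gaussian rate by a factor $(\log M)^{1-o(1)}$.
\end{remark}

\section{Why $K\log M$ Elements Are Not Enough: The Dyadic Group}\label{sec:dyadic}

Let $G=\Z_2^m$ and $K=2^k$, and put $t=m-k$. At least $K$ characters are constant on any flat of dimension at most $t$. We therefore have $t$ dimensions to spend on capturing heavy elements. The proof spends half of the remaining dimensions in each round. After the dimensions already spent are factored out, the heavy set is denser and contains larger cubes. This compensates for the smaller budget.

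\begin{theorem}[Dyadic Depth Theorem]\label{thm:dyadic}
Let $G=\Z_2^m$, $K=2^k$ with $2\le k<m$, and $t=m-k$. For every $\eps<1$, every $(K,\eps)$-faithful schedule has depth
\begin{equation}\label{eq:dyadic}
n\ge\frac{Kk}{128}\left\lfloor\log\frac{\min\{k,t\}}{16\log k}\right\rfloor .
\end{equation}
In particular, fix $0<\theta\le1/2$. For large $M=2^m$ and any integer $K$ with $M^\theta\le K\le M^{1-\theta}$,
\[
n\ge c\,\theta\,K\log M\log\log M .
\]
\end{theorem}

\begin{proof}
Let $J$ be the value of the floor in~\eqref{eq:dyadic}. We may assume $J\ge1$, which implies $k\ge256$. There are at least $J$ consecutive powers of two $s$ satisfying
\begin{equation}\label{eq:scales}
2\log k\le s\le\tfrac18\min\{k,t\}.
\end{equation}

\textit{One round.} Fix such an $s$. We claim that every flat $F$ of dimension at most $t-2s$ lies in a flat $F'$ of dimension at most $t-s$ with
\begin{equation}\label{eq:round}
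|F'\cap\cH|\ge|F\cap\cH|+k/32.
\end{equation}

Enlarging $F$ if necessary, write $F=a_0+U$ with $\dim U=t-2s$. Let $A=G/U$, so that $|A|=2^{k+2s}$. Let $B\subseteq A$ consist of the cosets other than $F$ that meet $\cH$. By Lemma~\ref{lem:crowd}(ii),
\[
|B|\ge K/4-1\ge2^{-2s-3}|A|\ge2^{1-4s}|A|.
\]
Put $\sigma=4s$ and $j=s/2$. Let $b$ be the largest integer with $2^b\le k/(8s)$. By~\eqref{eq:scales}, $0\le b\le\log k\le s/2$. Moreover
\[
j\,3^b\,2^{\sigma2^b}\le k^3\,2^{k/2}\le|A|.
\]
Lemma~\ref{lem:cubes} gives $v_1,\ldots,v_b,a_1,\ldots,a_j\in A$. Choose representatives in $G$, denoted by the same letters, and set
\[
F'=F+\operatorname{span}\{v_1,\ldots,v_b,\ a_1-a_0,\ldots,a_j-a_0\}.
\]
Its dimension is at most $t-2s+b+j\le t-s$. It contains $F$ together with
\[
j2^b\ge\frac s2\cdot\frac{k}{16s}=\frac k{32}
\]
distinct cosets from $B$. Each of these is disjoint from $F$ and contains a heavy element. This proves~\eqref{eq:round}.

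\textit{Iteration.} Start from a single point, and apply the claim to the powers of two in~\eqref{eq:scales} in decreasing order. The round with parameter $s$ leaves dimension at most $t-s$, which is the hypothesis for the round with parameter $s/2$. We end with a flat of dimension at most $t$ containing at least $Jk/32$ heavy elements. Lemma~\ref{lem:crowd}(iii) with $\gamma=1$ gives~\eqref{eq:dyadic}.

For the last assertion, round $K$ down to a power of two. Then $\min\{k,t\}\ge\theta m-1$, so $J=(1-o(1))\log m$.
\end{proof}

\begin{remark}[Evasive Sets]
The iteration also applies to an arbitrary set of $2^k$ points in $\F_2^{2k}$. Suppose no flat of dimension $k$ contains $k^2$ of them. Then the set meets at least $2^k/k^2$ cosets in each round, and the bound $|B|\ge2^{1-4s}|A|$ still holds. So in every case some flat of dimension $k$ contains $\Omega(k\log k)$ of the points. One round, in the manner of~\cite{bs,st}, gives $\Omega(k)$.
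\end{remark}

\section{Extension to Non-Abelian Groups}\label{sec:nonabelian}

We now remove the rank restriction and allow $|G|>M$. For Abelian groups, linear depth is still enough.

\begin{remark}[The Abelian Baseline]\label{rem:bss}
Batson, Spielman, and Srivastava~\cite{bss} proved the following. For any $D$-dimensional space of real functions on a finite probability space, some nonnegative weights on $O(D/\eps^2)$ points preserve all mean squares within a factor $1\pm\eps$. If $G$ is Abelian, the real and imaginary parts of all functions $g\mapsto\by^H\rho(g)\bx$, together with the constants, span at most $2M+1$ dimensions. Applying their theorem with $\eps/3$ and normalizing gives an $(M,\eps)$-faithful schedule of depth $O(M/\eps^2)$.
\end{remark}

Both examples below act on pairs $(i,c)$ with $c\in\F_2$. We use the orthonormal basis $\be_i^\pm=(\be_{(i,0)}\pm\be_{(i,1)})/\sqrt2$.

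\subsection{The Cost of Full Rank}

Let $d=2^r$. For $h,z\in\F_2^r$, define the Pauli operator $\mathbf{W}_{h,z}$ on $\mathbb{C}^d$ by $\mathbf{W}_{h,z}\be_i=(-1)^{z\cdot i}\be_{i+h}$. The next proof uses a polynomial rank bound of the kind familiar from work on Shannon capacity~\cite{alon}.

\begin{lemma}[Rank-One Annihilator]\label{lem:pauli}
If $S\subseteq\F_2^r\times\F_2^r$ and $|S|<dr/20$, there are nonzero real vectors $\bx,\by$ with $\by^H\mathbf{W}_{h,z}\bx=0$ for all $(h,z)\in S$.
\end{lemma}

\begin{proof}
Let $S_h=\{z:(h,z)\in S\}$. If $r\le20$, some $S_h$ is empty, and $\bx=\be_0$, $\by=\be_h$ work.

Let $r>20$. The set $L=\{h:|S_h|\le r/10\}$ has more than $d/2$ members. Define an $L\times L$ matrix over $\F_2$ by
\[
A_{h,h'}=\prod_{z\in S_h}\bigl(1+z\cdot(h+h')\bigr).
\]
Each row is a polynomial in $h'$ of degree at most $r/10$. By the entropy bound for binomial sums,
\[
\rank A\le\sum_{i\le r/10}\binom ri\le2^{0.47r}.
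\]
The matrix with entries $A_{h,h'}A_{h',h}$ is a submatrix of $A\otimes A^T$. Its rank is at most $2^{0.94r}<d/2$, so it is not the identity. Its diagonal entries equal $1$. Hence $A_{h,h'}=A_{h',h}=1$ for some $h\ne h'$. With $u=h+h'$, this says that $z\cdot u=0$ for all $z\in S_h\cup S_{h'}$.

Take $\bx=\be_0+\be_u$ and $\by=\be_h-\be_{h'}$, and let $(g,z)\in S$. If $g\notin\{h,h'\}$, then $\mathbf{W}_{g,z}\bx$ and $\by$ have disjoint supports. Otherwise $\mathbf{W}_{g,z}\bx=\be_h+\be_{h'}$, which is orthogonal to $\by$.
\end{proof}

\begin{theorem}[Full-Rank Depth]\label{thm:rank}
For every $M=2^{r+1}\ge4$ there is a transitive permutation group $G$ of degree $M$ with the following property. For every schedule of depth
\[
n<\frac M{40}\log\frac M2,
\]
there is a real observation $\bx$ for which $\bF_G(\bx)$ is a positive multiple of the identity and $\Rw(\bx)$ is singular.
\end{theorem}

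\begin{proof}
Let $G$ consist of the maps
\[
(i,c)\mapsto(i+h,\ c+z\cdot i+a)
\]
on $\F_2^r\times\F_2$, with $h,z\in\F_2^r$ and $a\in\F_2$. Such a map sends $\be_i^+$ to $\be_{i+h}^+$, and acts on the span of the $\be_i^-$ as $(-1)^a\mathbf{W}_{h,z}$.

Apply Lemma~\ref{lem:pauli} to the pairs $(h,z)$ occurring in the schedule. It gives unit vectors $\bx^-,\by^-$ in the span of the $\be_i^-$. Put $\bx=\be_0^++\bx^-$. Then $\Rw(\bx)\by^-=0$. In $\bF_G(\bx)$, averaging over $a$ and $z$ removes all off-diagonal entries in this basis. Averaging over $h$ then gives $\bF_G(\bx)=\bI/d$.
\end{proof}

\subsection{The Cost of Accuracy}

\begin{theorem}[Accuracy--Depth Tradeoff]\label{thm:accuracy}
For every $M=4(2^r-1)$ with $r\ge1$, there is a transitive permutation group $G$ of degree $M$ and order at least $M^4/128$ for which every $(M,\eps)$-faithful schedule satisfies
\begin{equation}\label{eq:accuracy}
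\frac1n\le\frac1{|G|}+\frac{32\eps^2}{M}.
\end{equation}
Thus $n\ge\frac1{256}\min\{M/\eps^2,M^4\}$. For $\eps=0$, no element of $G$ can be omitted.
\end{theorem}

\begin{proof}
\textit{The group.} Put $q=2^r$ and $d=q-1$, and let $\tr:\F_q\to\F_2$ be the trace. Let $\Gamma$ be the transitive group of the $qd$ maps
\[
(u,c)\mapsto(au,\ c+\tr(bu)),\qquad a\in\F_q^*,\ b\in\F_q,
\]
on $\F_q^*\times\F_2$. Write $\rho_0$ for its permutation representation. Let $G$ act on two copies of this set, generated by $\Gamma\times\Gamma$ and the exchange of the copies. It has degree $4d=M$ and order $2q^2d^2\ge M^4/128$.

Put $\xi_0=\be_1^+$, and $\xi_u=\be_u^-$ for $u\ne0$. For each $u\in\F_q$,
\[
\rho_0(a,b)\xi_u=(-1)^{\tr(bu)}\zeta_{u,a},
\]
where the $d$ vectors $\zeta_{u,a}$, $a\in\F_q^*$, are orthonormal. It follows that $\bF_\Gamma(\xi_u)\preceq\bI/d$.

\textit{Test vectors.} Let $\nu_g=w_g-1/|G|$. Fix $u_1,u_2\in\F_q$ and real unit vectors $\alpha_1,\alpha_2$ indexed by $\F_q^*$. Put $\by_i=\sum_a\alpha_i(a)\zeta_{u_i,a}$. For complex numbers $\lambda,\mu$ of modulus one, let
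\[
\bx=(\lambda\xi_{u_1},\xi_{u_2}),\qquad\by=(\bar\mu\by_1,\by_2),
\]
and $f(g)=\by^H\rho(g)\bx$. Faithfulness gives
\begin{equation}\label{eq:test}
\Big|\sum_g\nu_g\,\bar\lambda\bar\mu\,|f(g)|^2\Big|\le\frac{\eps}{|G|}\sum_g|f(g)|^2 .
\end{equation}
On $\Gamma\times\Gamma$ we have $f=\lambda\mu f_1+f_2$, where $f_i=\alpha_i(a_i)(-1)^{\tr(b_iu_i)}$. On the other coset, $f=\mu f_3+\lambda f_4$, with $f_3,f_4$ independent of $\lambda,\mu$. Each $f_i$ has mean square at most $1/d$ on its coset, because $\bF_\Gamma(\xi_u)\preceq\bI/d$.

Average~\eqref{eq:test} over independent uniform $\lambda,\mu$, and move the average inside the absolute value. Only the term $f_1f_2$ survives on the left. We obtain $|\alpha_1^T\mathbf{N}^{u_1,u_2}\alpha_2|\le2\eps/d$, where
\[
N^{u_1,u_2}_{a_1,a_2}=\sum_{b_1,b_2}\nu_{(a_1,b_1,a_2,b_2)}(-1)^{\tr(b_1u_1+b_2u_2)} .
\]

\textit{Counting.} Each real $d\times d$ matrix $\mathbf{N}^{u_1,u_2}$ has operator norm at most $2\eps/d$. Its squared Frobenius norm is therefore at most $4\eps^2/d$. Parseval's identity in $(b_1,b_2)$ gives
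\[
\sum_{g\in\Gamma\times\Gamma}\nu_g^2=\frac1{q^2}\sum_{u_1,u_2}\|\mathbf{N}^{u_1,u_2}\|_F^2\le\frac{4\eps^2}d .
\]
A left translate of a faithful schedule is faithful, since $\bF_G(\bx)$ commutes with $\rho$. The same bound therefore holds on the other coset. Finally, Cauchy--Schwarz gives
\[
\sum_g\nu_g^2=\sum_gw_g^2-\frac1{|G|}\ge\frac1n-\frac1{|G|},
\]
which proves~\eqref{eq:accuracy}.
\end{proof}

\section{How Far the Depth Can Be Reduced}\label{sec:upper}

The next theorem shows that the lower bounds are within logarithmic factors of the truth. Its proof carries the level decomposition of~\cite{hr} and the entropic descent method of~\cite{bik} to group representations, using the matrix multiplicative-weights update~\cite{ak}.

\begin{theorem}[Achievable Depth]\label{thm:upper}
Let $G$ be any finite group acting unitarily on $\mathbb{C}^M$.
\begin{enumerate}
\item[(i)] There is an $(M,0)$-faithful schedule of depth at most $M^4+1$.
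\item[(ii)] For $0<\eps<1$, there is a $(K,\eps)$-faithful schedule of depth at most
\[
C\eps^{-2}\log^2(2/\eps)\,K\log^2(2M).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (i).} Conjugation by $\rho(g)$ is a real-linear map on the Hermitian matrices. Such maps form a space of dimension $M^4$. Apply Carath\'eodory's theorem to their average.

\textit{Part (ii).} Let $n$ be the integer part of the stated bound. By part~(i) we may assume $n\le M^4+1$.

\textit{Normalization.} Let $\bF=\bF_G(\bx)$ have rank at most $K$, and let $f(g)=\by^H\rho(g)\bx$. Its mean square over $G$ is $\by^H\bF\by$. Unless $f$ vanishes, we scale $\by$ to make this $1/K$. The matrix $\bF$ commutes with $\rho$, and its range contains $\bx$. With $\bF^+$ the pseudoinverse, put
\[
\by'=\sqrt K\,\bF^{1/2}\by,\qquad\bx'=(\bF^+)^{1/2}\bx/\sqrt K .
\]
Then $f(g)=\by'^H\rho(g)\bx'$ and $\|\by'\|=1$. Also $\|\bx'\|\le1$, because $\bx^H\bF^+\bx=\Tr(\bF^+\bF)\le K$. Define
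\[
\bB_g=\begin{pmatrix}0&\rho(g)^H\\ \rho(g)&0\end{pmatrix},\qquad
\mathbf{v}=\frac1{\sqrt2}\begin{pmatrix}\bx'\\ \by'\end{pmatrix}.
\]
Then $\operatorname{Re}f(g)=\Tr(\Sigma\bB_g)$ for
\[
\Sigma=\mathbf{v}\mathbf{v}^H+(1-\|\mathbf{v}\|^2)\bI/(2M).
\]
The imaginary part has the same form.

Let $\mathcal{F}$ be the class of functions $\varphi(g)=\Tr(\Sigma\bB_g)$ with $\Sigma\succeq0$, $\Tr\Sigma=1$, and $E\varphi^2\le1/K$. They satisfy $|\varphi|\le1$. Draw $g_1,\ldots,g_n$ independently and uniformly. Write $\varphi_i=\varphi(g_i)$ and
\[
Z=\sup_{\mathcal{F}}\Big|\sum_i\varphi_i^2-nE\varphi^2\Big|,\qquad V=\sup_{\mathcal{F}}\sum_i\varphi_i^2 .
\]
Then $V\le n/K+Z$. It suffices to show that $EZ\le\eps n/(2K)$.

\textit{Short descriptions.} Fix the sample and $\varphi\in\mathcal{F}$. Maintain $\Sigma'=e^{\mathbf{L}}/\Tr e^{\mathbf{L}}$, starting from $\mathbf{L}=0$. In stage $j=0,1,\ldots$, repeat the following update while some residual $\varphi_i-\Tr(\Sigma'\bB_{g_i})$ exceeds $2^{-j}$ in magnitude. Add $\tau\bB_{g_i}$ to $\mathbf{L}$, where $\tau=\pm2^{-j-1}$ has the sign of that residual.

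The relative entropy $\Tr\Sigma(\ln\Sigma-\ln\Sigma')$ is nonnegative and starts at no more than $\ln(2M)$. The Golden--Thompson inequality and $e^u\le1+u+u^2$ for $|u|\le1$ show that an update changes it by at most
\[
-\tau\varphi_i+\tau\Tr(\Sigma'\bB_{g_i})+\tau^2\le-4^{-j-1}.
\]
So every stage ends. If $\mu_j$ is the total number of updates through stage $j$, summing a geometric series gives
\begin{equation}\label{eq:budget}
\sum_j4^{-j}(\mu_j+1)\le C_1\log(2M).
\end{equation}
Let $\psi_j\in\mathbb{R}^n$ list the values $\Tr(\Sigma'\bB_{g_i})$ after stage $j$. It differs from $(\varphi_i)$ by at most $2^{-j}$ in each coordinate.

\textit{Amplitude levels.} Let $\ell$ and $p$ be the least nonnegative integers with $4^{-\ell-1}\le\eps/(32K)$ and $44\cdot2^{-p}\le\eps/32$. For $0\le l\le\ell$, define
\[
h_l(z)=\min\{\max\{z^2,4^{-l-1}\},4^{-l}\}-4^{-l-1}.
\]
This function is $2^{1-l}$-Lipschitz, is at most $4^{-l}$, and vanishes for $|z|\le2^{-l-1}$. On $[-1,1]$, the sum of the $h_l$ is within $4^{-\ell-1}$ of $z^2$. Let $N_l$ count the indices with $|\varphi_i|>2^{-l-2}$. Then
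\begin{equation}\label{eq:levels}
\sum_l4^{-l}N_l\le22V.
\end{equation}

Applying $h_l$ coordinatewise, put $\Delta_{l,l+2}=h_l(\psi_{l+2})$, and put $\Delta_{l,j}=h_l(\psi_j)-h_l(\psi_{j-1})$ for $l+2<j\le l+p$. These vectors, and $(h_l(\varphi_i))_i$, are supported on the indices counted by $N_l$. Hence
\begin{gather}
\|\Delta_{l,j}\|\le6\cdot2^{-l-j}\sqrt{N_l},\label{eq:incr}\\
\Big\|(\varphi_i^2)_i-\sum_{l,j}\Delta_{l,j}\Big\|_1\le\frac\eps{32}\Big(\frac nK+V\Big).\label{eq:err}
\end{gather}

\textit{Random signs.} Given the sample, $\Delta_{l,j}$ is determined by $l$, $j$, and the stage, index, and sign of each of the first $\mu_j$ updates. For large $C$ we have $\ell+p+1\le2n$. There are then at most $(4n^2)^{\mu+1}$ such descriptions with $\mu$ updates.

Let $\omega$ be uniform on $\{\pm1\}^n$. Let $\Theta$ be the supremum, over all descriptions of nonzero vectors $\Delta$, of
\[
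\frac{|\langle\omega,\Delta\rangle|}{\|\Delta\|\sqrt{(\mu+1)\ln(8n^2)}}.
\]
Hoeffding's inequality and a union bound give $\Pr(\Theta>u)\le4\cdot2^{-u^2/2}$ for $u\ge2$. So $E_\omega\Theta$ is bounded by an absolute constant.

For each fixed value of $j-l$, apply Cauchy--Schwarz over $l$ with~\eqref{eq:budget}--\eqref{eq:incr}. Since $n\le M^4+1$, this gives
\[
\sum_{l,j}|\langle\omega,\Delta_{l,j}\rangle|\le C_2\,\Theta\,p\sqrt V\log(2M)
\]
for all $\varphi\in\mathcal{F}$ simultaneously. Symmetrization gives $EZ\le2E\sup_{\mathcal{F}}|\sum_i\omega_i\varphi_i^2|$. Together with~\eqref{eq:err},
\begin{align*}
EZ&\le\frac\eps{16}\Big(\frac nK+EV\Big)+C_3\,p\log(2M)\sqrt{EV}\\
&\le\frac\eps8\Big(\frac{2n}K+EZ\Big)+\frac{C_4\,p^2\log^2(2M)}\eps .
\end{align*}
We have $p=O(\log(2/\eps))$, so the last term is at most $\eps n/(8K)$ for large $C$. Therefore $EZ\le3\eps n/(7K)$, as required.
\end{proof}

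\section{Application: Measurement Design}\label{sec:app}

\subsection{Partial Fourier and Hadamard Matrices}

\begin{corollary}[Designed Rows]\label{cor:cs}
Let $\boldsymbol{\Phi}$ consist of $n$ rows of an $M\times M$ transform matrix, chosen and scaled arbitrarily so that the columns have unit norm. Suppose $M$ is large and the restricted isometry constant of order $K$ is less than $1$.
\begin{enumerate}
\item[(i)] For the DFT, in any number of dimensions, $n\ge K\log M/700$ throughout the range~\eqref{eq:range}.
\item[(ii)] For the Walsh--Hadamard transform and fixed $\theta>0$, $n\ge c\,\theta K\log M\log\log M$ whenever $M^\theta\le K\le M^{1-\theta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
After merging repeated rows and removing row phases, $\boldsymbol{\Phi}=\boldsymbol{\Phi}_w$ for a schedule of depth at most $n$. Apply Proposition~\ref{prop:rip} and Theorems~\ref{thm:abelian} and~\ref{thm:dyadic}.
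\end{proof}

\subsection{Randomizing Channels}

A channel on $\mathbb{C}^d$ is \emph{$\eps$-randomizing} if it maps every state to within $\eps/d$ of $\bI/d$ in operator norm. Mixtures of $O(d/\eps^2)$ general unitaries can achieve this~\cite{aubrun}.

\begin{corollary}[Pauli Channels]\label{cor:pauli}
Let $d=2^r$. No mixture of fewer than $(d\log d)/20$ Pauli conjugations is $\eps$-randomizing for any $\eps<1$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:pauli}, the image of some pure state $\bx\bx^H$ has a nonzero vector $\by$ in its kernel.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Scope}

The lower bounds concern a schedule fixed before the signal is seen, as in a hardware implementation of PASE. If the schedule may depend on $\bx$, the theorem quoted in Remark~\ref{rem:bss} gives depth $O(K/\eps^2)$ for every group. The logarithmic factors are therefore the cost of serving all signals with one schedule.

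Theorems~\ref{thm:abelian} and~\ref{thm:dyadic} use only the upper inequality in~\eqref{eq:rip}. They limit spectral accuracy, and do not rule out sparse recovery by methods that avoid the RIP. They are asymptotic statements, and we have not optimized their constants.

\subsection{Remaining Gaps}

The worst-case depth of exact averaging is determined up to a constant. The other bounds leave logarithmic gaps.

\textbf{Cyclic groups.} Theorem~\ref{thm:abelian} is sharp for $\Z_M$ if the conjectured $O(K\log M)$ bound for the DFT holds. We do not prove that conjecture.

\textbf{The dyadic group.} For $K=M^\theta$ and fixed $\eps$, the optimal depth lies between the orders $K\log M\log\log M$ and $K\log^2M$. Random schedules need the larger amount~\cite{bllmr}. We do not know whether a design can do better.

\textbf{General groups.} For $K=M$ and fixed $\eps$, the worst case lies between the orders $M\log M$ and $M\log^2M$.

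\section{Conclusion}

For signals with $K$ components, the $M$-element average of algebraic diversity can be shortened to $O(K\log^2M)$ elements at fixed accuracy. Over almost the whole range of $K$, no choice of elements or weights brings an Abelian group below order $K\log M$. At polynomial sparsity, the dyadic group requires a further factor of $\log\log M$. Non-Abelian groups can require order $M\log M$ elements for full rank and order $M^4$ for exact reproduction.

\end{document}
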